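\documentclass[10pt]{article}
\usepackage[margin=2.75cm]{geometry}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bsigma}{\boldsymbol{\sigma}}
\DeclareMathOperator{\supp}{supp}

\title{One Coupling Suffices: A Short Analysis of\\
UCB with Screening in Strategic Click-Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the strategic click-bandit of Kleine Buening, Saha, Dimitrakakis and Xu, in which $K$ arms choose their own click-rates. Their main result says that every Nash equilibrium under the mechanism UCB-S is nearly truthful and has regret $\cO(\sqrt{KT\log T})$. We derive both parts from one inequality, which we obtain by running the mechanism twice on the same randomness. The only outside tool in these proofs is Hoeffding's inequality. The argument also exposes a missing hypothesis. Let $a$ be the smallest click-rate that the learner ever wishes to induce. The published statement is false when $Ka<1$, and we prove it, with the published rates, when $Ka>1$. On an individual instance, the worst equilibrium has regret $\cO(\sqrt{KT\log T})$ if some arm's desired click-rate is at least $1/K$, and linear regret otherwise.
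\end{abstract}

\section{Introduction}

A vendor who is paid per click gains from making an item look better than it is, and the platform that recommends the item bears the cost. \citet{click} model this conflict by the \emph{strategic click-bandit}. Their mechanism, UCB with Screening (UCB-S), selects arms optimistically and eliminates any arm whose observed click-rate does not fit its observed quality. Their main result has two parts: an approximate description of all Nash equilibria among the arms, and a regret bound that holds in each equilibrium.\footnote{These are Theorem~5.2 and Theorem~5.3, with Corollary~5.4, of \citet{click}. We use the numbering of their arXiv version and give our counterparts the same numbers.}

The difficulty is that elimination also hurts the learner. A good arm may accept some risk of elimination in return for a higher click-rate, and this risk must be bounded in every mixed equilibrium. The original proof does so through six lemmas. They involve a sample-complexity lower bound, an instance-dependent bandit lower bound, and two deviations tuned so that an arm survives for a prescribed time.

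We count something different. Say that an eliminated arm \emph{forfeits} a round if no remaining arm has an upper confidence bound as large as the eliminated arm's mean. Had the arm been truthful, no competitor could have taken such rounds from it. Forfeited rounds are therefore expensive for the arm. For the best arm, they are also the only rounds that the usual analysis of UCB fails to cover. Our contributions are the following.
\begin{enumerate}
\item We show that the published result needs an additional hypothesis. If all desired click-rates lie below $1/K$, then UCB-S has an equilibrium with linear regret (Proposition~\ref{prop:limit}).
\item We show by a coupling that a truthful deviation recovers the forfeited rounds (Lemma~\ref{lem:dev}).
\item We deduce the equilibrium characterization (Theorem~\ref{thm:ne}) and the regret bound (Theorem~\ref{thm:regret}), neither of which uses the other. This gives the published statements whenever $Ka>1$ (Corollary~\ref{cor:published}).
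\end{enumerate}

\section{Related Work}

Bandits with strategic arms were introduced by \citet{braverman}, and \citet{feng} study how standard algorithms withstand budgeted manipulation. Closest to our work is \citet{click}, to whom the model, the mechanism and the target bounds are due. We keep the outline of their characterization, which compares the clicks that a truthful arm can secure with the pulls that an untruthful arm can survive. They also observe that an unclicked pull merely delays UCB.

Screening has since been used in other models. \citet{linear} obtain regret $\tilde{\cO}(dK^2\sqrt{KT})$ in every equilibrium of a linear contextual problem, by separating the cost of undetected manipulation from the cost of elimination. We use the same separation. \citet{mesha} apply screening to best-arm identification. Neither work analyzes UCB-S, and we know of no proof of its guarantees other than the original one.

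Several of our tools are borrowed. \citet{dai} couple two runs that differ in one arm's feedback rate. For algorithms that repeat a pull until feedback arrives, they show that a higher rate leads to fewer pulls and more observations. Case~2 in the proof of Lemma~\ref{lem:dev} is a version of this argument. Drawing each arm's samples in advance and summing confidence widths are textbook techniques for UCB \citep{auer,lattimore}. Comparing indices to bound an arm's pulls from below is familiar from work on the stability of UCB \citep{khamaru}. What we add is the count of forfeited rounds, which carries the coupling past eliminations and ties an arm's loss to the learner's regret.

\section{The Strategic Click-Bandit Problem and UCB-S}\label{sec:model}

There are $K$ arms and $T\ge2$ rounds. Arm $i$ has a fixed reward distribution on $[0,1]$ with mean $\mu_i$. Knowing the learner's mechanism, it picks a click-rate $s_i\in[0,1]$ once and for all. In round $t$ the learner pulls an arm $i_t$, which is clicked with probability $s_{i_t}$. Only a click reveals a reward. The learner initially knows neither the means nor the profile $\bs=(s_1,\dots,s_K)$. We write $\mu^*:=\max_i\mu_i$ and $\Delta_i:=\mu^*-\mu_i$.

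\subsection{Utilities, Nash Equilibria and Strategic Regret}

A pull of arm $i$ is worth $u(s_i,\mu_i)$ to the learner. The assumptions on $u\colon[0,1]^2\to\mathbb{R}$ are those of \citet{click}:
\begin{itemize}
\item[(A1)] $|u(s,\mu)-u(s',\mu')|\le L(|s-s'|+|\mu-\mu'|)$.
\item[(A2)] The optimal value $u^*(\mu):=\max_s u(s,\mu)$ increases with $\mu$.
\item[(A3)] The unique maximizer $s^*(\mu)$ of $u(\cdot,\mu)$ is $H$-Lipschitz in $\mu$, and $a:=\min_{\mu\in[0,1]}s^*(\mu)>0$.
\end{itemize}
We take $H\ge1$ throughout.\footnote{The original proof does so implicitly when it absorbs $H+1$ into $\cO(H)$. For $H=0$ the published bound would assert that the regret is zero.} We call $s_i^*:=s^*(\mu_i)$ the \emph{desired} or \emph{truthful} click-rate of arm $i$, and we set $\varepsilon_i:=|s_i-s_i^*|$.

The utility $v_i(\bs)$ of arm $i$ is its expected number of clicks. A profile $\bsigma$ of independent mixed strategies is a Nash equilibrium (NE) if no arm gains by changing only its own strategy. The regret under $\bsigma$ and the \emph{strong strategic regret} are
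\[
R_T(\bsigma):=\E\Big[\sum_{t=1}^T \big(u^*(\mu^*)-u(s_{i_t},\mu_{i_t})\big)\Big],
\qquad
R_T^+:=\sup_{\bsigma\text{ a NE}}R_T(\bsigma).
\]

\subsection{The Mechanism and Its Published Guarantees}

Let $\ell:=\log T$ and $w(k):=\sqrt{2\ell/k}$, with $w(0):=\infty$. Consider an arm with $n$ pulls, $m$ clicks and average reward $\hat\mu$. Its \emph{index} is $\hat\mu+w(m)$, and its confidence interval is $I:=[\hat\mu-w(m),\hat\mu+w(m)]\cap[0,1]$. For $m=0$ these are $\infty$ and $[0,1]$. Under UCB-S all arms start out \emph{active}, and each round proceeds as follows.
\begin{enumerate}
\item \emph{Selection.} If some arm is active, pull the active arm of largest index. Ties are broken by a fixed order of the arms.\footnote{\citet{click} leave the tie-breaking rule open and assume in their proof that there are no ties. Our order is arbitrary and may be drawn at random before the first round.}
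\item \emph{Screening.} Update that arm's statistics. It stays active if and only if
\begin{equation}\label{eq:test}
|m/n-s^*(\mu)|\le w(n)\quad\text{for some }\mu\in I.
\end{equation}
\item \emph{Fallback.} If no arm is active at the start of the round, pull a uniformly random arm instead.
\end{enumerate}
Because $s^*(I)$ is an interval, \eqref{eq:test} is equivalent to the original two-sided test. The published guarantees are that, for every NE $\bsigma$, every arm $i$ and every $s_i\in\supp(\sigma_i)$,
\begin{align}
|s_i-s^*(\mu_i)|&=\cO\Big(H\max\Big\{\Delta_i,\sqrt{K\log(T)/T}\Big\}\Big),\tag{P1}\label{P1}\\
R_T^+&=\cO\Big(LH\sqrt{KT\log T}\Big).\tag{P2}\label{P2}
\end{align}
The gap-dependent form of their regret bound adds the nonnegative term $LH\sum_{i:\Delta_i>0}\log(T)/\Delta_i$, so it follows from \eqref{P2}. As in the original proofs, constants in $\cO(\cdot)$ may depend on $a$.

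\subsection{What Screening Guarantees}

Let $N_i$ be the number of pulls that arm $i$ receives while active, and let $F=T-\sum_iN_i$ be the number of fallback rounds. Then
\begin{equation}\label{eq:payoff}
v_i(\bs)=s_i\big(\E[N_i]+\E[F]/K\big).
\end{equation}

\begin{remark}[Existence of Equilibria and Best Responses]\label{rem:ne}
The probability of any sequence of pulls and clicks is a product of factors $s_j$ and $1-s_j$ and a factor free of $\bs$. Hence each $v_i$ is a polynomial. By continuity, in a NE every point of $\supp(\sigma_i)$ is a best response to $\sigma_{-i}$. A NE exists because any game with finitely many players, compact metric strategy sets and continuous utilities has one in mixed strategies \citep{glicksberg}.
\end{remark}

We draw the randomness in advance. Each arm $j$ has a tape of uniform variables $U_{j,1},\dots,U_{j,T}$ on $[0,1]$ and a tape of rewards $r_{j,1},\dots,r_{j,T}$, all independent. Its $k$-th active pull is clicked if $U_{j,k}\le s_j$, and its $k$-th click reveals $r_{j,k}$. Fallback rounds use separate randomness.

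Let $\cG(\bs)$ be the event that, for each of the $2K$ sequences $(\mathbf 1\{U_{j,k}\le s_j\})_k$ and $(r_{j,k})_k$ and each $k\le T$, the average of the first $k$ terms is within $\frac78w(k)$ of its mean. An average of $k$ independent $[0,1]$-valued variables deviates from its mean by more than $x$ with probability at most $2e^{-2kx^2}$ \citep{hoeffding}. So one sequence fails with probability at most $2T\cdot T^{-49/16}\le2/T^2$. If $\bs$ and $\bs'$ differ in at most one coordinate, at most $2K+1$ sequences are involved, and
\begin{equation}\label{eq:good}
\mathbb{P}\big(\cG(\bs)\cap\cG(\bs')\big)\ge1-1/T\qquad\text{for }T\ge6K.
\end{equation}
From now on let $\kappa:=8H/a$ and $\rho:=w(T)/8$.

\begin{lemma}\label{lem:screen}
Let $T\ge6K$, and fix a profile $\bs$ and an arm $j$. On $\cG(\bs)$, whenever $j$ is active with $n$ pulls and $m$ clicks,
\begin{enumerate}
\item[(i)] its index lies between $\mu_j+w(m)/8$ and $\mu_j+2w(m)$;
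\item[(ii)] $\min\{1,w(m)\}\le2w(n)/a$ and $\varepsilon_j\le\kappa\,w(n)$.
\end{enumerate}
Moreover,
\begin{enumerate}
\item[(iii)] if $\varepsilon_j\le\rho$, then on $\cG(\bs)$ arm $j$ is never eliminated;
\item[(iv)] $\varepsilon_j^2\,(\E[N_j]+1)\le3\kappa^2\ell$.
\end{enumerate}
\end{lemma}

\section{Limitations of the Uniform Fallback}

A truthful arm earns at most $s_i^*T$ clicks. If all arms choose click-rate $1$ and are quickly eliminated, the fallback gives each of them about $T/K$ clicks. Whether elimination is a punishment thus depends on the margins
\[
\gamma:=\max_i s_i^*-\frac1K
\qquad\text{and}\qquad
\gamma^*:=s^*(\mu^*)-\frac1K .
\]
We always have $\gamma\ge\gamma^*\ge a-1/K$, and $\gamma=\gamma^*$ if $s^*$ is nondecreasing.

\begin{proposition}\label{prop:limit}
Fix an instance with $\gamma<0$. There are $\theta,c>0$ such that, for all large $T$, UCB-S has a NE $\bsigma$ with
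\begin{enumerate}
\item[(i)] $s_i\ge s_i^*+\theta$ for every arm $i$ and every $s_i\in\supp(\sigma_i)$;
\item[(ii)] $R_T(\bsigma)\ge cT$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof Sketch]
Take an equilibrium of the game restricted to click-rates near $1$. Each arm earns $T/K-\cO(\log T)$ or more, and no click-rate outside the restricted range can match this. See Appendix~\ref{app:limit}.
\end{proof}

For example, $u(s,\mu)=\mu-\big(s-\frac{1+\mu}{5}\big)^2$ satisfies (A1)--(A3) and has $s^*(\mu)\in[0.2,0.4]$. With $K=2$, every instance violates both \eqref{P1} and \eqref{P2}. In general, if $Ka<1$, we get a counterexample by placing all means at a minimizer of $s^*$. The original argument breaks at its Lemma~C.4, which asserts that $\E[F]=\cO(1)$ in equilibrium. In the equilibrium above, $\E[F]=T-\cO(\log T)$.

\section{No-Regret Incentive-Aware Learning via One Coupling}

Arm $i$ \emph{forfeits} a round if, at the start of the round, $i$ is eliminated and every active arm has index below $\mu_i$. Let $B_i$ be the number of such rounds. Every arm forfeits the fallback rounds, so $F\le B_i\le T-N_i$. Both theorems rest on the next inequality, which holds whether or not the arms are in equilibrium.

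\begin{lemma}\label{lem:dev}
Let $T\ge6K$. For every profile $\bs$, every arm $i$ and every $s'\in[0,1]$ with $|s'-s_i^*|\le\rho$,
\[
v_i(s',s_{-i})\ \ge\ \min\{s_i,s'\}\,\E[N_i]+s'\,\E[B_i]-1,
\]
where the expectations on the right are taken under $\bs$.
\end{lemma}

In words, a truthful deviation is worth at least the old active pulls, at the smaller of the two click-rates, plus the forfeited rounds. The proof is in Appendix~\ref{app:dev}.

\subsection{Characterizing the Equilibria}

\begin{theorem}\label{thm:ne}
Suppose that $\gamma^*>0$. For every NE $\bsigma$ under UCB-S, every arm $i$ and every $s_i\in\supp(\sigma_i)$,
\[
|s_i-s^*(\mu_i)|\le\frac{96H}{a\gamma^*}\left(\Delta_i+\frac8a\sqrt{\frac{K\log T}{T}}\right).
\]
\end{theorem}

To see why, let $\delta$ be the term in parentheses. A truthful arm receives order $\ell/\delta^2$ clicks, because its index must fall to that of the most pulled arm. By Lemma~\ref{lem:dev}, the fallback pays at most about a fraction $1/(Ks_i^*)$ of the truthful utility. A best response has to earn the rest while active, and it stays active for only $\cO(H^2\ell/\varepsilon_i^2)$ pulls. The proof is in Appendix~\ref{app:ne}.

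\subsection{Bounding the Strong Strategic Regret}

\begin{theorem}\label{thm:regret}
The strong strategic regret of UCB-S satisfies the following.
\begin{enumerate}
\item[(i)] If $\gamma^*>0$, then
\[
R_T^+\le\frac{LH}{a}\left(56\sqrt{KT\log T}+\frac{32}{\gamma^*}\sqrt{T\log T}\right).
\]
\item[(ii)] If $\gamma\ge0$, then, with a constant depending only on $a$,
\[
R_T^+=LH\cdot\cO\left(\sqrt{KT\log T}+\frac{H\log T}{\max\{\gamma,\sqrt{\log(T)/T}\}}\right).
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
Fix an optimal arm $i^*$. In a round that $i^*$ does not forfeit, both the gap and the deviation of the pulled arm are bounded by a multiple of its confidence width. These widths sum to $\cO(\sqrt{KT\ell})$ under any profile. Exaggeration gains $i^*$ only $\cO(H\sqrt{T\ell})$ clicks while it is active, and by Lemma~\ref{lem:dev} each forfeited round costs it at least $\gamma^*$ clicks. So $\E[B_{i^*}]=\cO(H\sqrt{T\ell}/\gamma^*)$ in equilibrium. For (ii), we also apply the lemma to the arm with the largest desired click-rate. See Appendix~\ref{app:regret}.
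\end{proof}

\begin{corollary}\label{cor:published}
If $Ka>1$, then \eqref{P1} and \eqref{P2} hold for all reward distributions, all $T\ge2$ and all pure or mixed equilibria, with constants depending only on $a$.
\end{corollary}

\begin{proof}
As $K$ is an integer, $\gamma^*\ge a-1/(\lfloor1/a\rfloor+1)>0$. Apply Theorems~\ref{thm:ne} and~\ref{thm:regret}(i).
\end{proof}

The bound in Theorem~\ref{thm:regret}(ii) never exceeds $\cO(LH^2\sqrt{KT\log T})$, and it reduces to \eqref{P2} once $T/\log T\ge H^2/\gamma^2$. Together with Proposition~\ref{prop:limit}, this decides every instance. For a fixed utility $u$, the strong strategic regret is $\cO(\sqrt{KT\log T})$ if $\gamma\ge0$ and $\Omega(T)$ if $\gamma<0$.

\section{Discussion}

Both guarantees of UCB-S follow from the fact that a truthful arm recovers the rounds it would otherwise forfeit. The additional hypothesis is caused by the uniform fallback alone. Suppose the platform may instead stop recommending when no arm is active, as in \citet{linear}, at a regret of at most $2L$ per round. Then the term $\E[F]/K$ disappears from \eqref{eq:payoff}, and the same proofs give \eqref{P1} and \eqref{P2} for every $K$.

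Some cases remain open for UCB-S itself. We neither prove nor refute \eqref{P1} on instances with $\gamma^*\le0\le\gamma$. For nondecreasing $s^*$, this is the single value $s^*(\mu^*)=1/K$. When $\gamma$ is zero or very small, our regret bound can exceed \eqref{P2} by a factor $H$, and we do not claim that our dependence on the margins is optimal. Finally, the coupling uses a consistent order for ties and does not cover rules that change from round to round.

\appendix

\section*{Appendix}
The complete proofs appear in the order of the statements.
\begin{itemize}
\item Appendix~\ref{app:screen} proves the properties of screening (Lemma~\ref{lem:screen}).
\item Appendix~\ref{app:limit} constructs the counterexample (Proposition~\ref{prop:limit}). No other proof uses it.
\item Appendix~\ref{app:dev} gives the coupling (Lemma~\ref{lem:dev}).
\item Appendices~\ref{app:ne} and~\ref{app:regret} prove Theorems~\ref{thm:ne} and~\ref{thm:regret}.
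\end{itemize}

\section{Proof of Lemma~\ref{lem:screen}}\label{app:screen}

\begin{proof}
\emph{(i):} This is immediate from the definition of $\cG(\bs)$, which also gives $\mu_j\in I$.

\emph{(ii):} We may assume $n\ge1$. Since $j$ is active, \eqref{eq:test} holds for some $\mu\in I$, and so $a\le m/n+w(n)$. Multiply this by $b:=\min\{1,w(m)\}$. As $bm\le\sqrt{2\ell m}\le n\,w(n)$, we get $ab\le2w(n)$. Both $\mu$ and $\mu_j$ lie in $I$, which has length at most $2b$. Therefore
\[
\varepsilon_j\le|s_j-m/n|+|m/n-s^*(\mu)|+H|\mu-\mu_j|\le2w(n)+2Hb\le\kappa\,w(n).
\]

\emph{(iii):} After each pull, $|m/n-s_j^*|\le\frac78w(n)+\rho\le w(n)$. So \eqref{eq:test} holds with $\mu=\mu_j$.

\emph{(iv):} Part (ii), applied just before the last active pull, gives $\varepsilon_j^2(N_j-1)\le2\kappa^2\ell$ on $\cG(\bs)$. By \eqref{eq:good}, the complement of $\cG(\bs)$ contributes at most $1$ to $\E[N_j]$. Hence $\varepsilon_j^2(\E[N_j]+1)\le2\kappa^2\ell+3\le3\kappa^2\ell$.
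\end{proof}

\section{Proof of Proposition~\ref{prop:limit}}\label{app:limit}

\begin{proof}
Let $p:=\max_js_j^*<1/K$, and choose $\theta>0$ with $p+\theta\le(1-\theta)/K$. For any profile in $[p+\theta,1]^K$, Lemma~\ref{lem:screen}(iv) gives $\E[N_j]\le Q:=3\kappa^2\ell/\theta^2$ for all $j$. Since $F=T-\sum_jN_j$, equation \eqref{eq:payoff} then gives $|v_i(\bs)-s_iT/K|\le Q$.

By Remark~\ref{rem:ne}, the game with strategies restricted to $[1-\theta,1]$ has a NE $\bsigma$. Against $\sigma_{-i}$,
\begin{itemize}
\item the click-rate $1$ earns at least $T/K-Q$;
\item a click-rate in $[p+\theta,1-\theta)$ earns at most $(1-\theta)T/K+Q$;
\item a click-rate below $p+\theta$ earns at most $(p+\theta)T\le(1-\theta)T/K$.
\end{itemize}
For large $T$ we have $\theta T/K>2Q$, so $\bsigma$ is a NE of the unrestricted game. Claim (i) holds because $1-\theta\ge p+\theta$. By (A2), every round has regret at least
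\[
c:=\min_j\ \min_{s\in[1-\theta,1]}\big(u^*(\mu_j)-u(s,\mu_j)\big).
\]
This is positive because $u(\cdot,\mu_j)$ is continuous and its unique maximizer lies outside $[1-\theta,1]$.
\end{proof}

\section{Proof of Lemma~\ref{lem:dev}}\label{app:dev}

\begin{proof}
Run UCB-S twice on the same tapes, first under $\bs$ and then under $\bs':=(s',s_{-i})$. In the first run, let arm $i$ have $N$ active pulls, $M$ clicks in those pulls, and $B$ forfeited rounds. Call the remaining $T-N-B$ rounds \emph{rival rounds}. In the second run, let arm $i$ have $N'$ pulls and $M'$ clicks.

We work on $\cG(\bs)\cap\cG(\bs')$. By Lemma~\ref{lem:screen}(i) and (iii), throughout the second run arm $i$ is active and has index at least $\mu_i$. Outside the fallback, the index of an arm $j\ne i$ and whether it is active are determined by its number of pulls, in the same way in both runs. We claim that
\begin{equation}\label{eq:claim}
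B>0\ \text{ or }\ M'<M\qquad\Longrightarrow\qquad N'\ge N+B.
\end{equation}
The other arms receive $T-N'$ pulls in the second run. So it suffices to bound these pulls by the number of rival rounds.

\paragraph{Case 1: $B>0$.} In the first run, let $q_j$ be the number of pulls of arm $j\ne i$ before the first forfeited round. All these pulls occur in rival rounds. After $q_j$ pulls, arm $j$ is eliminated or has index below $\mu_i$. In that state it is never preferred to arm $i$ in the second run, so there it is pulled at most $q_j$ times.

\paragraph{Case 2: $M'<M$.} Consider the vector whose $i$-th entry is the number of \emph{clicks} of arm $i$ and whose $j$-th entry, for $j\ne i$, is the number of \emph{pulls} of arm $j$. While $i$ is active, this vector determines the next selection, by the same rule in both runs. An unclicked pull of $i$ leaves the vector unchanged, and any other pull adds one to the selected entry. So, while $i$ is active, both runs move along the same sequence of vectors. The first run takes the step that raises the $i$-th entry to $M$, and the second run ends before that step. Hence the other arms receive no more pulls in the second run than they do in the first run before that step. The latter pulls occur in rival rounds, since $i$ is still active.

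This proves \eqref{eq:claim}. Now define, on the whole probability space,
\[
Z:=\#\big\{k\le N: U_{i,k}\le\min\{s_i,s'\}\big\}+\#\big\{N<k\le N+B: U_{i,k}\le s'\big\}.
\]
On $\cG(\bs)\cap\cG(\bs')$ we have $M'\ge Z$. If $N'\ge N+B$, this follows from $M'=\#\{k\le N':U_{i,k}\le s'\}$. Otherwise \eqref{eq:claim} gives $B=0$ and $M'\ge M\ge Z$. Since $Z\le T$ always, \eqref{eq:good} yields $v_i(\bs')=\E[M']\ge\E[Z]-1$.

Finally, the first run decides whether $k\le N$ before it reads $U_{i,k}$, and if $k>N$ it never reads $U_{i,k}$. Each of the events $\{k\le N\}$ and $\{N<k\le N+B\}$ is therefore independent of $U_{i,k}$. Summing over $k$ gives $\E[Z]=\min\{s_i,s'\}\,\E[N]+s'\,\E[B]$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ne}}\label{app:ne}

\begin{proof}
Let $\eta:=\frac4a\sqrt{K\ell/T}$ and $\delta:=\Delta_i+2\eta$. We must show that $\gamma^*\varepsilon_i\le12\kappa\delta$. This is trivial if $\eta\ge1$. So assume $\eta<1$, which implies $T\ge6K$. Let $V:=v_i(s_i^*,\sigma_{-i})$ be the utility of being truthful.

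\paragraph{Lower bound on $V$.} Fix any $s_{-i}$ and consider the run under $(s_i^*,s_{-i})$ on the event $\cG(s_i^*,s_{-i})$. Arm $i$ is never eliminated, so there is no fallback. Some arm $j$, possibly $i$, is pulled at least $T/K$ times. Just before its last pull it has $n\ge T/(2K)$ pulls, so that $2w(n)/a\le\eta<1$. By Lemma~\ref{lem:screen}(i) and (ii), its index is then at most $\mu^*+2\eta$. The index of arm $i$ is no larger at that moment. If $i$ has $m$ clicks by then, Lemma~\ref{lem:screen}(i) gives $w(m)/8\le\delta$, that is, $m\ge\ell/(32\delta^2)$. The event has probability at least $5/6$, and hence
\begin{equation}\label{eq:Vlow}
V\ge\frac{\ell}{40\,\delta^2}.
\end{equation}

\paragraph{Upper bound on $V$.} Take expectations under $(s_i,\sigma_{-i})$. Since $s_i$ is a best response, \eqref{eq:payoff} gives $V\le\E[N_i]+\E[F]/K$. Lemma~\ref{lem:dev} with $s'=s_i^*$, together with $F\le B_i$, gives $s_i^*\,\E[F]\le V+1$. Thus $s_i^*V\le\E[N_i]+(V+1)/K$. With $\gamma_i:=s_i^*-1/K$, we obtain
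\begin{equation}\label{eq:Vup}
\gamma_iV\le\E[N_i]+1.
\end{equation}

\paragraph{Combining the bounds.} If $\gamma_i>0$, then \eqref{eq:Vlow}, \eqref{eq:Vup} and Lemma~\ref{lem:screen}(iv) give $\gamma_i\varepsilon_i^2\le120\kappa^2\delta^2$. As $\gamma_i\le1$, this implies $\gamma_i\varepsilon_i\le11\kappa\delta$. The last inequality also holds trivially if $\gamma_i\le0$. Since $\gamma^*\le\gamma_i+H\Delta_i$ and $\varepsilon_i\le1$,
\[
\gamma^*\varepsilon_i\le11\kappa\delta+H\Delta_i\le12\kappa\delta.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

\begin{proof}
No round has regret above $2L$, so both claims are trivial if $T<6K$. Assume $T\ge6K$, and fix an arm $i^*$ with mean $\mu^*$.

\paragraph{Regret under any profile.} On $\cG(\bs)$, consider a round that $i^*$ does not forfeit. Some active arm has index at least $\mu^*$. This holds by Lemma~\ref{lem:screen}(i) if $i^*$ is active, and by the definition of forfeiting otherwise. Let the pulled arm $j$ have $n$ earlier pulls and $m$ earlier clicks. Its index is at least $\mu^*$, so Lemma~\ref{lem:screen}(i) and (ii) give
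\[
\Delta_j\le2\min\{1,w(m)\}\le4w(n)/a
\qquad\text{and}\qquad
\varepsilon_j\le\kappa\,w(n).
\]
By (A1) and (A3), the regret of the round is at most $L\big((1+H)\Delta_j+\varepsilon_j\big)\le2L\kappa\,w(n)$. By Cauchy--Schwarz,
\[
\sum_j\sum_{n=1}^{N_j}w(n)\le\sum_j2\sqrt{2\ell N_j}\le2\sqrt{2KT\ell}.
\]
The pulls with $n=0$ add at most $2LK$, and the complement of $\cG(\bs)$ adds at most $2L$ in expectation. Since $2(K+1)\le\kappa\sqrt{KT\ell}$, every pure or mixed profile satisfies
\begin{equation}\label{eq:any}
R_T(\bsigma)\le7L\kappa\sqrt{KT\ell}+2L\,\E_{\bsigma}[B_{i^*}].
\end{equation}

\paragraph{Forfeited rounds in equilibrium.} Let $\bsigma$ be a NE. Fix an arm $i$ and $s_i\in\supp(\sigma_i)$, and take expectations under $(s_i,\sigma_{-i})$. Let $s_i^*\le s'\le\min\{1,s_i^*+\rho\}$, so that $s_i-\min\{s_i,s'\}\le\varepsilon_i$. Insert Lemma~\ref{lem:dev} and \eqref{eq:payoff} into $v_i(s',\sigma_{-i})\le v_i(s_i,\sigma_{-i})$ to get
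\begin{equation}\label{eq:br}
s'\,\E[B_i]-\frac{s_i}{K}\,\E[F]\ \le\ \varepsilon_i\,\E[N_i]+1\ \le\ D:=2\kappa\sqrt{T\ell}.
\end{equation}
The second inequality holds because Lemma~\ref{lem:screen}(iv) and $N_i\le T$ give $(\varepsilon_i\E[N_i])^2\le3\kappa^2\ell T$.

\paragraph{Part (i).} Take $i=i^*$ and $s'=s^*(\mu^*)$ in \eqref{eq:br}. As $F\le B_{i^*}$ and $s_{i^*}\le1$, we get $\gamma^*\,\E[B_{i^*}]\le D$. Averaging over $s_{i^*}\sim\sigma_{i^*}$ and substituting into \eqref{eq:any} proves (i).

\paragraph{Part (ii).} If $K=1$, then $\gamma\ge0$ means $s_1^*=1$. The arm has utility $Ts_1$, so it chooses $s_1=1$ and the regret is zero. Let $K\ge2$. The choice of $i$ and $s'$ from part (i) gives, after averaging,
\begin{equation}\label{eq:BF}
a\,\E_{\bsigma}[B_{i^*}]\le D+\tfrac12\E_{\bsigma}[F].
\end{equation}
To bound $F$, apply \eqref{eq:br} to an arm $j$ with $s_j^*=\gamma+1/K$ and to $s'=\min\{1,s_j^*+\rho\}$. For each $s_j\in\supp(\sigma_j)$, it gives
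\[
(s'-s_j/K)\,\E[F]\le\varepsilon_j\,\E[N_j]+1\le D.
\]
If $\varepsilon_j\le a/2$, then $s'-s_j/K\ge s_j^*-(s_j^*+a/2)/2\ge a/4$, so $\E[F]\le4D/a$. If $\varepsilon_j>a/2$, then $\varepsilon_j\E[N_j]+1\le7\kappa^2\ell/a$ by Lemma~\ref{lem:screen}(iv). In this case we use $s'-s_j/K\ge s'-1/K\ge\max\{\gamma,\rho\}$, which holds because $\gamma\ge0$ and $\rho\le\frac12\le1-1/K$. Averaging over $s_j\sim\sigma_j$ yields
\[
\E_{\bsigma}[F]\le\frac{4D}{a}+\frac{7\kappa^2\ell}{a\max\{\gamma,\rho\}}.
\]
Together with \eqref{eq:any} and \eqref{eq:BF}, this gives
\[
R_T(\bsigma)\le7L\kappa\sqrt{KT\ell}+\frac{12L\kappa}{a^2}\sqrt{T\ell}+\frac{7L\kappa^2\ell}{a^2\max\{\gamma,\rho\}}.
\]
Since $\kappa=8H/a$ and $\rho=\frac18\sqrt{2\ell/T}$, this proves (ii).
\end{proof}

\end{document}
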